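# Recovering Signals from Lowpass Data with Unsynchronized Mixers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in a shift-invariant space can often be recovered from the output of a lowpass filter if it is first multiplied by a mixing function. Existing mixers are locked to the shift period $T$ and designed from the generators. Here we ask whether one mixer can serve all spaces. We consider Riesz bases with $N$ exponentially decaying generators, and require stable recovery with a constant that may depend on the space. No finite bank of periodic mixers has this property, whatever its periods and cutoff frequencies. In contrast, for every $\varepsilon>0$ we give an explicit real mixer, driven by two incommensurate clocks, that works for every $T$, every $N$ and all such generators whenever the cutoff exceeds $N\pi/T+\varepsilon$. For all but countably many $T$, a plain lowpass filter with cutoff above $N\pi/T$ also suffices once we add an arbitrarily narrow channel whose mixer is the product of two incommensurate square waves. The excess bandwidth cannot be removed: if the cutoffs sum to $(1+\delta)N\pi/T$, then every bank of bounded mixers has normalized noise gain at least $1/\delta$ on some space with time-limited generators.

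## I. Introduction

The analog front end of an acquisition system is usually built before its input is known in detail. The pulse shape, symbol rate and timing of a received signal may all change while the hardware stays the same. It is therefore desirable to confine all knowledge of the signal model to the reconstruction stage.

Eldar and Pohl [1] studied front ends that end in a lowpass filter (LPF), for signals in a shift-invariant (SI) space with $N$ generators and period $T$. They showed that stable recovery requires a cutoff of at least $N\pi/T$, and that it can fail even above this value. They then proposed to multiply the signal by a periodic mixing function before filtering. Their mixer is synchronized with the period $T$, and its waveform is chosen for the generators at hand.

In this paper we ask whether the mixer needs to know the space at all. Can a fixed mixer, running on its own clocks, give stable recovery for every SI space that the bandwidth of the filter can accommodate? We answer this question for exponentially decaying generators, which include all time-limited pulses, and we allow the stability constant to depend on the space.

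After formulating the problem in Section II, we show in Section III that above the cutoff $N\pi/T$ only a finite-dimensional space of infinite-energy signals is invisible to the LPF. The task of the mixer is to expose these signals without hiding new ones.

Section IV treats periodic mixers. For a given space and a cutoff above $N\pi/T$, one fixed waveform works for all sufficiently long periods outside finitely many arithmetic progressions. However, every finite bank of periodic mixers fails on some space with one time-limited generator, even if the periods are incommensurate and the cutoffs are arbitrarily high.

Section V contains the main result. For any margin $\varepsilon>0$, a single mixer derived from two incommensurate clocks works for all spaces in our class with $N\pi/T+\varepsilon$ below the cutoff. This mixer can be real and as close to the constant 1 as we wish. We also give a two-channel version with binary mixers, valid for all but countably many $T$. In Section VI we show that some excess bandwidth is necessary, and that decay of order $e^{-|t|^\sigma}$ with $\sigma<1$ would not suffice for the main result. Section VII lists open problems.

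The front end of [1] has since been applied to modulo sampling [2] and time-based sampling [3]. There too the mixer is $T$-periodic and chosen from the generators, and invertibility of the resulting response is a hypothesis. Mixers that do not depend on the signal are used for sparse multiband and multitone models [4], [5], which lie in a prescribed frequency range.

The closest results in spirit are the universal sampling sets of Olevskii and Ulanovskii [6] and of Matei and Meyer [7]. These sets stably sample every Paley–Wiener space whose spectrum is compact and of small enough measure, and those of [7] also arise from two incommensurate periods. They concern point samples of bandlimited signals, whereas our generators are never bandlimited. For SI spaces, sharp sampling theorems are known for classes of totally positive generators [8], and random sampling patterns succeed with high probability on a given space [9]. We are not aware of an earlier mixer that gives stable lowpass recovery for all time-limited generators, even for $N=1$ and a fixed $T$.

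## II. Problem Formulation

### A. Notations

We write $\hat x(\omega)=\int x(t)e^{-j\omega t}dt$, and denote by $P_B$ the ideal LPF with passband $[-B,B]$. A tempered distribution is called *$B$-highpass* if its Fourier transform vanishes on $(-B,B)$. The square wave is

$$\operatorname{sq}(u)=\operatorname{sgn}(\sin u)=\sum_{m\ \mathrm{odd}}\frac{2}{j\pi m}\,e^{jmu}.$$

Norms without a subscript are $L^2$ or $\ell^2$ norms, and $C$ is a constant that may change from line to line.

### B. Problem Formulation

The space $\mathcal S_T(\phi)$ consists of the signals

$$x(t)=\sum_{n=1}^N\sum_{k\in\mathbb Z}a_n[k]\,\phi_n(t-kT)\tag{1}$$

with square summable complex coefficients $a$. We call the generators $\phi=\{\phi_1,\dots,\phi_N\}$ *admissible* if their shifts form a Riesz basis of $\mathcal S_T(\phi)$, and if $e^{b|t|}\phi_n\in L^2$ for some $b>0$ and all $n$.

The signal passes through $L$ channels. Channel $\ell$ has a bounded measurable mixer $p_\ell$, a cutoff $B_\ell$, and output $y_\ell=P_{B_\ell}(p_\ell x)$. This bank is *stable* on $\mathcal S_T(\phi)$ if, for some $A>0$,

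$$\sum_{\ell=1}^L\|P_{B_\ell}(p_\ell x)\|^2\ge A\|x\|^2,\qquad x\in\mathcal S_T(\phi).\tag{2}$$

Least squares then recovers $x$, and amplifies the energy of an output error by at most $1/A$. The reconstruction uses $T$, $\phi$ and the mixers, including their phases. Our aim is to satisfy (2) with mixers that do not depend on $\phi$, and if possible not on $T$ either.

In proofs we rescale time so that $T=1$. Exponential decay makes each $\hat\phi_n$ analytic in a strip around the real axis. Let $\mathbf\Phi(\omega)$ be the matrix with rows

$$\mathbf r_i(\omega)=[\hat\phi_1(\omega+2\pi i),\dots,\hat\phi_N(\omega+2\pi i)],\qquad i\in\mathbb Z.$$

By Parseval's identity,

$$\|\mathbf\Phi(\omega)\mathbf c\|^2=\int_0^1\Big|\sum_{n,k}c_n\phi_n(t+k)e^{-j\omega k}\Big|^2dt,\tag{3}$$

which is continuous and periodic in $\omega$. The usual Grammian criterion [1] therefore says that the Riesz property holds if and only if $\mathbf\Phi(\omega)$ has rank $N$ at every real $\omega$.

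We also need the space $\mathcal S_T^\infty(\phi)$ of signals (1) with bounded coefficients. These signals have uniformly bounded energy on intervals of unit length. They satisfy

$$\hat x=\sum_{n=1}^N\hat a_n\hat\phi_n,\tag{4}$$

where $\hat a_n(\omega)=\sum_ka_n[k]e^{-j\omega k}$ is a $2\pi$-periodic distribution. Near every $\omega$, some $N$ rows of $\mathbf\Phi$ form an invertible matrix. Hence $x=0$ implies $a=0$ for bounded coefficients as well.

## III. Recovery Conditions

An unsynchronized mixer can couple infinitely many frequencies, so (2) no longer reduces to a rank condition on a finite matrix. We use instead a uniqueness condition on $\mathcal S_T^\infty(\phi)$.

A set $\mathcal P$ of banks with common cutoffs is a *compact family* if its mixers are uniformly bounded, it is invariant under simultaneous time shifts of the mixers, and every sequence in it has a subsequence that converges almost everywhere to a member of $\mathcal P$. Below, such families are obtained by letting the phases of the clocks take all values.

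**Proposition 1.** *Let $\phi$ be admissible and let $\mathcal P$ be a compact family. Suppose that for every bank in $\mathcal P$, the only $x\in\mathcal S_T^\infty(\phi)$ for which each $p_\ell x$ is $B_\ell$-highpass is $x=0$. Then (2) holds with one constant $A>0$ for all banks in $\mathcal P$.*

This is a form of Beurling's method of weak limits, combined with the transfer of lower bounds from $\ell^\infty$ to $\ell^2$ for localized matrices [8], [10]. We include a short proof.

*Proof.* Choose Schwartz functions $\chi_\ell$ with $0<\hat\chi_\ell\le1$ on $(-B_\ell,B_\ell)$ and $\hat\chi_\ell=0$ elsewhere. For bounded $a$, let $R_pa$ be the vector of functions $\chi_\ell*(p_\ell x)$, with $x$ given by (1). Uniformly over $\mathcal P$,

$$\big|\big(\chi_\ell*(p_\ell\,\phi_n(\cdot-k))\big)(t)\big|\le C(1+|t-k|)^{-3}.\tag{5}$$

We first claim that there is a constant $C_0$ with

$$\|a\|_\infty\le C_0\|R_pa\|_\infty,\qquad p\in\mathcal P.\tag{6}$$

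Otherwise there are banks $p^{(i)}$ and sequences $a^{(i)}$ with $\|a^{(i)}\|_\infty=1$ and $\|R_{p^{(i)}}a^{(i)}\|_\infty\to0$. After integer shifts, $|a^{(i)}[0]|\ge1/2$. Along a subsequence, $a^{(i)}\to a\ne0$ pointwise and $p^{(i)}\to p\in\mathcal P$ almost everywhere. Dominated convergence gives $R_pa=0$. Then every $p_\ell x$ is $B_\ell$-highpass while $x\neq0$, contrary to the assumption.

Now let $a$ be square summable, fix $k_0\in\mathbb Z$, and put $w(t)=(1+\gamma|t-k_0|)^{-1}$. Since $|w(t)-w(k)|\le\gamma|t-k|\,w(k)$, the bound (5) gives

$$\|R_p(wa)-wR_pa\|_\infty\le C\gamma\|wa\|_\infty .$$

Fix $\gamma>0$ with $C_0C\gamma\le1/2$. Applying (6) to $wa$, we obtain

$$|a[k_0]|\le\|wa\|_\infty\le2C_0\|wR_pa\|_\infty .$$

Squaring and summing over $k_0$ yields

$$\|a\|^2\le C\sum_{m\in\mathbb Z}\ \sup_{[m,m+1]}|R_pa|^2\le C\big(\|R_pa\|^2+\|(R_pa)'\|^2\big)\le C\sum_\ell\|y_\ell\|^2 .$$

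The upper Riesz bound now gives (2). ∎

We next describe the signals that a plain LPF does not see.

**Proposition 2.** *Let $\phi$ be admissible. There is a finite set $\Xi\subset\mathbb R$, depending only on $\phi$ and $T$, with the following property. If $x\in\mathcal S_T^\infty(\phi)$ is $B$-highpass for some $B>N\pi/T$, then each $a_n[k]$ is a linear combination of the sequences $e^{j\xi kT}$, $\xi\in\Xi$. Consequently, all such $x$ lie in one finite-dimensional space, and*

$$x(t)=\sum_{\lambda\in\Lambda}c_\lambda e^{j\lambda t},\qquad\Lambda=\Xi+\tfrac{2\pi}{T}\mathbb Z,\quad\{c_\lambda\}\in\ell^2.\tag{7}$$

*Proof.* Let $\Delta(\omega)$ be the determinant with rows $\mathbf r_0,\dots,\mathbf r_{N-1}$. The classical argument for Casorati determinants shows that $\Delta\not\equiv0$. Indeed, otherwise these rows are dependent over the field of meromorphic functions in the strip. After shifting $\omega$ by a multiple of $2\pi$, the dependence reads

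$$\sum_{i=0}^mf_i\mathbf r_i=0,\qquad m<N,\quad f_0\not\equiv0,\quad f_m\not\equiv0.$$

The shifts of this relation express every row through its $m$ predecessors, and also through its $m$ successors. All rows then span a space of dimension at most $m$, so every $N\times N$ minor of $\mathbf\Phi$ vanishes identically. This contradicts the Riesz property.

Let $\Xi$ be the finite set of zeros of $\Delta$ in $J=[-N\pi,-N\pi+2\pi]$. For $\omega$ near $J$ and $0\le i<N$, the frequency $\omega+2\pi i$ lies in $(-B,B)$. By (4) and periodicity,

$$\sum_n\hat\phi_n(\omega+2\pi i)\,\hat a_n(\omega)=0,\qquad0\le i<N,$$

near $J$. Cramer's rule gives $\Delta\hat a_n=0$ there. Thus $\hat a_n$ is supported on $\Xi+2\pi\mathbb Z$, and $a_n[k]$ is a combination of the sequences $e^{j\xi k}$ with polynomial coefficients. Since $a_n$ is bounded, these polynomials are constant. By (1), $x$ is a finite sum of terms $e^{j\xi t}u_\xi(t)$, with $u_\xi$ periodic and square integrable over a period. This is (7). ∎

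Since $\Delta\ne0$ almost everywhere, a signal of finite energy is always determined by its lowpass part when $B\ge N\pi/T$. For admissible generators, the role of the mixer is therefore to provide stability.

A general mixer may expose the signals (7) and hide others, over which we have no control. We avoid this by using mixers whose *reciprocal* is narrowband.

**Proposition 3.** *Let $Q(t)=\sum_\nu q_\nu e^{j\nu t}$, where $|\nu|\le\varepsilon$, $\sum|q_\nu|<\infty$ and $\inf_{\mathbb R}|Q|>0$. Let $\phi$ be admissible and $B>N\pi/T+\varepsilon$. If $x\in\mathcal S_T^\infty(\phi)$ and $x/Q$ is $B$-highpass, then $x$ is $(B-\varepsilon)$-highpass, so that Proposition 2 applies. Moreover,*

$$X(z):=\sum_{\lambda>0}c_\lambda e^{j\lambda z}=Q(z)G(z),\qquad\operatorname{Im}z>0,\tag{8}$$

*where $G$ is bounded on every horizontal line. The same holds for the negative frequencies in the lower half-plane.*

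*Proof.* Put $g=x/Q$. Each term of $x=\sum_\nu q_\nu e^{j\nu t}g$ is $(B-\varepsilon)$-highpass, and hence so is $x$.

Let $\rho$ be a smooth function that equals 0 on $(-\infty,0]$ and 1 on $[(B-\varepsilon)/2,\infty)$. For $\operatorname{Im}z>0$, the function $\rho(\omega)e^{j\omega z}$ is a Schwartz function of $\omega$, and we define

$$G(z)=\tfrac1{2\pi}\big\langle\hat g,\ \rho(\omega)e^{j\omega z}\big\rangle .$$

On a horizontal line, $G$ is the convolution of $g$ with a Schwartz function, and is therefore bounded. Furthermore,

$$X(z)=\tfrac1{2\pi}\big\langle\hat x,\ \rho(\omega)e^{j\omega z}\big\rangle=\sum_\nu q_\nu e^{j\nu z}\,\tfrac1{2\pi}\big\langle\hat g,\ \rho(\omega+\nu)e^{j\omega z}\big\rangle .$$

The difference $\rho(\omega+\nu)-\rho(\omega)$ has compact support in $(-B,B)$, where $\hat g$ vanishes. The right-hand side thus equals $Q(z)G(z)$. The last statement follows by reversing time. ∎

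## IV. Preprocessing With Periodic Mixers

A mixer driven by one clock is periodic. We begin with the fixed waveform

$$p(t)=\frac1{1+\eta\cos(2\pi t/T_p+s)},\qquad0<\eta<1,\tag{9}$$

whose period $T_p$ need not be related to $T$.

**Proposition 4.** *Let $\phi$ be admissible, $B>N\pi/T$ and $0<\eta<1$. There are finitely many positive numbers $T_1,\dots,T_I$ such that the mixer (9) with cutoff $B$ is stable on $\mathcal S_T(\phi)$, uniformly in $s$, whenever $T_p>2\pi/(B-N\pi/T)$ and $T_p$ is not an integer multiple of any $T_i$.*

*Proof.* By Proposition 2, the sequences $\{c_\lambda\}_{\lambda>0}$ that can occur in (7) lie in a finite-dimensional space. Hence there are $R_0$ and $K$ such that all of them satisfy

$$\sup_{\lambda>0}|c_\lambda|\le K\max_{0<\lambda\le R_0}|c_\lambda| .$$

Put $h_0=\operatorname{arccosh}(1/\eta)/(B-N\pi)$, and choose $R\ge R_0$ with

$$K\sum_{\lambda\in\Lambda,\ \lambda>R}e^{-(\lambda-R_0)h_0}<1 .$$

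These choices do not depend on $T_p$ or $s$.

Let $\theta=2\pi/T_p<B-N\pi$, and suppose that $px$ is $B$-highpass for some nonzero $x\in\mathcal S_1^\infty(\phi)$. Proposition 3 applies with $Q=1/p$. Assume first that $X\not\equiv0$, and let $\lambda_1$ maximize $|c_\lambda|$ over $0<\lambda\le R_0$.

The function $Q$ vanishes on a progression $z_0+T_p\mathbb Z$ at height $h=\operatorname{arccosh}(1/\eta)/\theta\ge h_0$. By (8), so does $X$. Averaging $e^{-j\lambda_1mT_p}X(z_0+mT_p)$ over $m\in\mathbb Z$ gives

$$\sum_{\lambda>0,\ \lambda\in\lambda_1+\theta\mathbb Z}c_\lambda e^{j\lambda z_0}=0 .$$

By the choice of $R$, the terms with $\lambda>R$ have total modulus less than $|c_{\lambda_1}|e^{-\lambda_1h}$. The sum must therefore contain a second frequency $\lambda_2\le R$. Hence $T_p$ is a multiple of $2\pi/|\lambda_1-\lambda_2|$, and there are only finitely many such pairs in $\Lambda\cap(0,R]$.

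If $X\equiv0$, then $x$ has a negative frequency, and the same argument gives finitely many further numbers. For all remaining periods, Proposition 1 applies to the family of all phases $s$. ∎

**Example 1.** Let $T=1$, and consider the Manchester pulse $\phi=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. The only zero of $\hat\phi$ in $[-\pi,\pi]$ is $\omega=0$. This zero makes the plain LPF unstable for all $B<2\pi$, and the signals of Proposition 2 are multiples of $\operatorname{sq}(2\pi t)$. For this signal $X(z)=\frac2{j\pi}\operatorname{artanh}(e^{2\pi jz})$, which has no zero in the upper half-plane. Thus (8) cannot hold, and the mixer (9) is stable for every $B>\pi$ and every $T_p>2\pi/(B-\pi)$.

The exceptional periods depend on the generators. One might hope to avoid them by using several incommensurate clocks in parallel channels. This is impossible, whatever the waveforms.

**Proposition 5.** *Let $p_1,\dots,p_L$ be bounded periodic mixers with arbitrary periods and arbitrary finite cutoffs. For every $T$ there is a single bounded, time-limited, admissible generator $\phi$ such that the bank is not stable on $\mathcal S_T(\phi)$.*

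*Proof.* Let $p_\ell$ have period $2\pi/\theta_\ell$, and put $B=1+\max_\ell B_\ell$. Choose an integer $M>\sum_\ell(2B/\theta_\ell+1)$, and consider

$$x(t)=\sum_{\lambda\in F}c_\lambda e^{j\lambda t},\qquad F=\Big\{\sum_\ell k_\ell\theta_\ell:\ k_\ell\in\{0,\dots,M-1\}\Big\}.$$

Every point of $F$ lies in a progression of $M$ points of $F$ with step $\theta_\ell$. Hence $F$ meets at most $|F|/M$ classes modulo $\theta_\ell$. The Fourier transform of $p_\ell x$ consists of point masses on $F+\theta_\ell\mathbb Z$, of which at most $(2B/\theta_\ell+1)|F|/M$ lie in $[-B,B]$. Setting these masses to zero for all $\ell$ imposes fewer than $|F|$ linear conditions on the $c_\lambda$. So there is an $x\neq0$ for which every $p_\ell x$ is $B$-highpass.

We now place $x$ in an SI space with one generator. Grouping its frequencies modulo $2\pi$, write $x=\sum_ix_i$, where $x_i\ne0$ and $x_i(t+1)=\zeta_ix_i(t)$ with distinct unimodular $\zeta_i$. Let $\mathcal L_i$ be the Lagrange polynomials of the nodes $1/\zeta_i$. Define a bounded, time-limited $\phi$ by

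$$\sum_k\phi(t+k)\,w^k=\sum_i\mathcal L_i(w)\,x_i(t),\qquad0\le t<1 .$$

The $x_i$ are linearly independent on $[0,1)$, and the $\mathcal L_i$ have no common zero. By (3), $\phi$ is admissible. Setting $w=1/\zeta_i$ gives $x_i(t)=\sum_k\zeta_i^k\phi(t-k)$. Thus $x$ has the form (1) with $a[k]=\sum_i\zeta_i^k$.

Let $x^{(R)}$ be the part of this expansion with $|k|\le R$. Since $a\notin\ell^2$, we have $\|x^{(R)}\|\to\infty$. Choose a Schwartz function $\chi$ whose Fourier transform equals 1 on all the passbands and has support in $(-B,B)$. Then $\chi*(p_\ell x)=0$. We may therefore bound $\chi*(p_\ell x^{(R)})$ by summing an estimate of the form (5) either over $|k|\le R$ or over $|k|>R$. This gives

$$\big|\big(\chi*(p_\ell x^{(R)})\big)(t)\big|\le C\big(1+\big||t|-R\big|\big)^{-2}.$$

The outputs thus remain bounded in $L^2$ as $R\to\infty$, and (2) fails. ∎

## V. Preprocessing With Two Clocks

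The proof of Proposition 5 relies on the fact that a periodic mixer moves a tone to only finitely many frequencies of the passband. When two incommensurate clocks drive the *same* mixer, their beat frequencies are dense. We now show that this removes the obstruction.

### A. Single Channel

We consider mixers of the form

$$p=\frac1Q,\qquad Q(t)=1+\sum_{\nu\in\Omega}q_\nu e^{j\nu t},\qquad q_\nu\ne0,\quad\sum_{\nu\in\Omega}|q_\nu|<1,\tag{10}$$

where $\Omega$ is a countable set of nonzero frequencies that approaches both ends of a band without reaching them:

$$\Omega\subset(-\varepsilon,\varepsilon),\qquad\inf\Omega=-\varepsilon,\qquad\sup\Omega=\varepsilon.\tag{11}$$

**Proposition 6.** *Let $p$ satisfy (10) and (11). For every $T>0$, every $N$, every admissible set $\phi$ of $N$ generators, and every cutoff $B>N\pi/T+\varepsilon$, there is an $A>0$ such that*

$$\|P_B(px)\|^2\ge A\|x\|^2,\qquad x\in\mathcal S_T(\phi).$$

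*The constant $A$ can be chosen independently of the phases of the coefficients $q_\nu$.*

No arithmetic relation between $T$ and $\Omega$ is required or excluded. The idea is to compare the two sides of (8) far from the real axis. The left-hand side has a lowest frequency, which eventually dominates, while $Q$ has none. The connection between the extreme frequencies of an almost periodic function and the location of its zeros is classical [11, Ch. VI], and we prove directly the part that we need.

*Proof.* The mixers (10) with given $\Omega$ and given moduli $|q_\nu|$ form a compact family. By Proposition 1, it suffices to show that $x=0$ whenever $x\in\mathcal S_T^\infty(\phi)$ and $x/Q$ is $B$-highpass. Proposition 3 gives the expansion (7), with no constant term, and the factorization $X=QG$. Write $z=t+j\tau$.

Suppose that $X\not\equiv0$. Since $\Lambda$ is a finite union of arithmetic progressions, there is a smallest $\lambda_0>0$ with $c_{\lambda_0}\ne0$, and

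$$e^{-j\lambda_0z}X(z)\to c_{\lambda_0}\qquad\text{as }\tau\to\infty,$$

uniformly in $t$. Hence, for some $\tau_0>0$, the function $X$ has no zeros in $\tau\ge\tau_0$ and is bounded away from zero on the line $\tau=\tau_0$. Because $G$ is bounded on horizontal lines, $Q$ has both of these properties too.

Consider

$$E(z)=e^{j\varepsilon z}Q(z)=e^{j\varepsilon z}+\sum_{\nu\in\Omega}q_\nu e^{j(\nu+\varepsilon)z},\qquad M(\tau)=\sup_t|E(t+j\tau)| .$$

All frequencies of $E$ are strictly positive. Therefore $M(\tau)\le2$ for $\tau\ge0$, and dominated convergence gives

$$M(\tau)\to0\qquad\text{as }\tau\to\infty.\tag{12}$$

On the other hand, taking the mean of $E(t+j\tau)e^{-j(\nu+\varepsilon)t}$ over $t$ shows that

$$M(\tau)\ge|q_\nu|\,e^{-(\nu+\varepsilon)\tau},\qquad\nu\in\Omega.\tag{13}$$

The function $u=\log(2/|E|)$ is nonnegative and harmonic in $\tau>\tau_0$. It is continuous up to the boundary line and bounded on that line. By the Herglotz representation, $u$ is the Poisson integral of its boundary values plus $\kappa(\tau-\tau_0)$, for some $\kappa\ge0$. Consequently,

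$$C^{-1}e^{-\kappa\tau}\le M(\tau)\le Ce^{-\kappa\tau},\qquad\tau\ge\tau_0 .$$

If $\kappa=0$, this contradicts (12). If $\kappa>0$, then (11) provides a $\nu\in\Omega$ with $\nu+\varepsilon<\kappa$, and we contradict (13).

Thus $X\equiv0$, and $x$ has no positive frequencies. Reversing time and using $\sup\Omega=\varepsilon$ shows that it has no negative frequencies. Hence $x=0$. ∎

**Example 2 (two clocks).** Let $\theta_1,\theta_2>0$ have an irrational ratio, and let $\varepsilon>0$. Denote by $Z$ the set of pairs of odd integers $(m,n)$ with $|m\theta_1+n\theta_2|<\varepsilon$, and put

$$p(t)=\Bigg[1+\eta\sum_{(m,n)\in Z}\frac{\cos\big(m(\theta_1t+s_1)+n(\theta_2t+s_2)\big)}{mn}\Bigg]^{-1}.\tag{14}$$

Up to a constant factor, the sum is the part of $\operatorname{sq}(\theta_1t+s_1)\operatorname{sq}(\theta_2t+s_2)$ below the frequency $\varepsilon$. In other words, we multiply two square waves, smooth the product, add a bias, and divide the signal by the result.

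Each $m$ occurs in a bounded number of pairs of $Z$, and $|n|$ is comparable to $|m|$ when $|m|$ is large. Hence $S=\sum_Z|mn|^{-1}$ is finite. The numbers $m\theta_1+n\theta_2$ with $m,n$ odd are distinct, nonzero and dense in $\mathbb R$. Therefore (10) and (11) hold whenever $0<\eta<1/S$.

The mixer (14) is thus stable on every admissible space with $N\pi/T<B-\varepsilon$, uniformly in the clock phases $s_1,s_2$. It is real and positive, and tends uniformly to 1 as $\eta\to0$. By Proposition 5, the number of clocks cannot be reduced.

**Example 3 (no prescribed margin).** If $T$ is rational, then the single mixer

$$p(t)=\prod_{k\ge1}\big[1+3^{-k}\cos(2\pi t/3^k)\big]^{-1}$$

is stable on every admissible $\mathcal S_T(\phi)$ at *every* cutoff $B>N\pi/T$.

To see this, choose $K$ with $\pi3^{-K}<B-N\pi/T$, and write $p=p_K/Q$, where $p_K$ is the product of the first $K$ factors. Let $M$ be a positive integer such that $MT$ is a multiple of $3^K$. Multiplication by $p_K$ is bounded and boundedly invertible. It maps $\mathcal S_T(\phi)$ onto an SI space with period $MT$ and the $MN$ admissible generators $p_K\phi_n(\cdot-mT)$, $0\le m<M$. The ratio $N/T$ is unchanged.

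The frequencies of $Q$ are the finite sums $2\pi\sum_{k>K}\sigma_k3^{-k}$ with $\sigma_k\in\{0,\pm1\}$. They are distinct, and the nonzero ones satisfy (11) with $\varepsilon=\pi3^{-K}$. Their coefficients are positive and sum to at most $e^{1/2}-1<1$. Proposition 6 now applies.

### B. Multiple Channels

Binary mixers are easier to build than dividers. With a second channel of arbitrarily small bandwidth, the product of the two square waves can be used directly.

**Proposition 7.** *Suppose that $\theta_1$, $\theta_2$ and $2\pi/T$ are linearly independent over the rationals, and let*

$$p_1(t)=1,\qquad p_2(t)=\operatorname{sq}(\theta_1t+s_1)\operatorname{sq}(\theta_2t+s_2).$$

*For every admissible set $\phi$ of $N$ generators, every $B_1>N\pi/T$ and every $B_2>0$, this bank is stable on $\mathcal S_T(\phi)$, uniformly in $s_1,s_2$.*

For fixed clocks with $\theta_1/\theta_2$ irrational, the hypothesis excludes only countably many $T$. By Proposition 5, the conclusion fails if the two square waves are placed in separate channels.

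*Proof.* The banks with all phases $s_1,s_2$ form a compact family, so we use Proposition 1. Suppose that $x\in\mathcal S_T^\infty(\phi)$ is nonzero, that $x$ is $B_1$-highpass, and that $p_2x$ is $B_2$-highpass. Then $x$ has the form (7). Fix $\lambda_0$ with $c_{\lambda_0}\neq0$.

Write $\mathcal M_\mu(f)=\lim_{R\to\infty}\frac1{2R}\int_{-R}^Rf(t)e^{-j\mu t}dt$. Both $x$ and $p_2$ are limits of their Fourier sums in mean power. By the Cauchy–Schwarz inequality,

$$\mathcal M_\mu(p_2x)=\sum_\lambda c_\lambda\,\mathcal M_{\mu-\lambda}(p_2).$$

For $\mu=\lambda_0+m\theta_1+n\theta_2$ with $m,n$ odd, this equals $-\frac4{\pi^2}e^{j(ms_1+ns_2)}\,r(m,n)$, where

$$r(m,n)=\sum_{k,l\ \mathrm{even}}\frac{c_{\lambda_0+k\theta_1+l\theta_2}\,e^{-j(ks_1+ls_2)}}{(m-k)(n-l)}$$

and $c_\lambda=0$ for $\lambda\notin\Lambda$.

By rational independence, each of the finitely many progressions in $\Lambda$ contributes at most one pair $(k,l)$. Hence $r$ is a rational function of two variables. It is nonzero, because $uv\,r(u,v)\to c_{\lambda_0}$ as $(u,v)\to(0,0)$. Clearing denominators gives a nonzero polynomial $H$, of degree $d$ say, which vanishes at every odd pair at which $r$ vanishes.

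With $\chi_2$ as in the proof of Proposition 1, we have

$$0=\mathcal M_\mu\big(\chi_2*(p_2x)\big)=\hat\chi_2(\mu)\,\mathcal M_\mu(p_2x).$$

Therefore $H(\mathbf m)=0$ for every odd pair $\mathbf m$ with $|\lambda_0+\mathbf m\cdot\boldsymbol\theta|<B_2$, where $\boldsymbol\theta=(\theta_1,\theta_2)$.

Choose an odd pair $\mathbf m_0$ with $|\lambda_0+\mathbf m_0\cdot\boldsymbol\theta|<B_2/2$. The numbers $\mathbf v\cdot\boldsymbol\theta$ with $\mathbf v\in2\mathbb Z^2$ are dense, while those coming from one line through the origin are discrete. So there are linearly independent $\mathbf v,\mathbf w\in2\mathbb Z^2$ with $|\mathbf v\cdot\boldsymbol\theta|$ and $|\mathbf w\cdot\boldsymbol\theta|$ below $B_2/(4d+4)$. Then

$$H(\mathbf m_0+i\mathbf v+i'\mathbf w)=0,\qquad i,i'\in\{0,\dots,d\}.$$

A polynomial of degree $d$ that vanishes on such a grid is zero, a contradiction. ∎

## VI. Necessary Bandwidth and Decay

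For a particular space, a suitable mixer may achieve stability at the cutoff $N\pi/T$ itself [1]. No bank can do so for all spaces. The next result quantifies this for arbitrary bounded mixers, periodic or not. We put $C_p=\sum_\ell\|p_\ell\|_\infty^2$, so that $C_p/A$ is the normalized noise gain.

**Proposition 8.** *Let $T$ and $N$ be given, and consider any finite bank of bounded mixers with $\sum_\ell B_\ell\le(1+\delta)N\pi/T$, where $\delta\ge0$. There are $N$ time-limited generators with orthonormal shifts for which every constant $A$ in (2) satisfies*

$$A\le\delta\,C_p .$$

*In particular, if $\delta=0$ then the bank is not stable on this space.*

*Proof.* A space with one generator and period $T/N$ is also a space with $N$ generators and period $T$. We may therefore assume $N=T=1$. Let $e_0=\sqrt2\,\mathbf 1_{[0,1/2)}$ and $e_1=\sqrt2\,\mathbf 1_{[1/2,1)}$. Every pulse $z_0e_0+z_1e_1$ with $|z_0|^2+|z_1|^2=1$ has orthonormal shifts. The best constant in (2) depends continuously on $(z_0,z_1)\in\mathbb C^2$. Let $A$ be its minimum, and suppose that $A>0$.

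Fix $0<\gamma<1$ so small that $A'=A-\gamma^2C_p>0$. As $n\to\infty$, the restriction of $P_B$ to $L^2[0,n]$ has $Bn/\pi+o(n)$ singular values above $\gamma$ [12]. Project each output onto the corresponding left singular vectors. For a signal $x$ supported in $[0,n]$, this discards at most $\gamma^2C_p\|x\|^2$ of the output energy. The projected outputs lie in a space of dimension $n+m$, where $m\le\delta n+o(n)$.

For $i=0,1$, let $\mathbf H_i$ be the $(n+m)\times n$ matrix that maps $a$ to the projected output of $\sum_{k=0}^{n-1}a[k]e_i(\cdot-k)$. With $\mathbf H=\mathbf H_0+z\mathbf H_1$, we have for all $z\in\mathbb C$

$$\mathbf H^*\mathbf H\succeq A'(1+|z|^2)\mathbf I,\qquad\|\mathbf H_1-\bar z\mathbf H_0\|_{\mathrm{op}}^2\le C_p(1+|z|^2).\tag{15}$$

In particular $m\ge0$. Let $\mathbf\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $\mathbf H$, which has rank $m$. Differentiating $u(z)=\log\det\mathbf H^*\mathbf H$ gives

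$$\partial_z\partial_{\bar z}u=\operatorname{tr}\big[(\mathbf H^*\mathbf H)^{-1}\mathbf H_1^*\mathbf\Pi\mathbf H_1\big].$$

Since $(1+|z|^2)\mathbf H_1=(\mathbf H_1-\bar z\mathbf H_0)+\bar z\mathbf H$ and $\mathbf\Pi\mathbf H=0$, the bounds (15) imply

$$\partial_z\partial_{\bar z}u\le\frac{mC_p}{A'(1+|z|^2)^2}=\frac{mC_p}{A'}\,\partial_z\partial_{\bar z}\log(1+|z|^2).$$

Thus $\frac{mC_p}{A'}\log(1+|z|^2)-u(z)$ is subharmonic in the plane. By (15), $u(z)\ge n\log(A'(1+|z|^2))$. If $mC_p/A'<n$, this subharmonic function tends to $-\infty$ as $|z|\to\infty$, which violates the maximum principle. Hence $A'\le C_p\,m/n$. Letting $n\to\infty$ and then $\gamma\to0$ proves the claim. ∎

Propositions 6 and 8 determine the threshold exactly. For given $T$, $N$ and $B$, a bounded mixer that is stable for all admissible generators exists if and only if $B>N\pi/T$.

The decay assumption cannot be weakened much either.

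**Example 4 (slower decay).** Let $T=1$ and $0<\sigma<1$, and let $p$ be any mixer for which $p$ and $1/p$ are bounded. Choose $h$ with $h(t)=O(e^{-|t|^\sigma})$, $\hat h(0)=1$ and $\hat h$ supported in $[-1,1]$. A Gevrey bump function of suitable order serves as $\hat h$. For $R\ge1$ put

$$f=\mathbf 1_{[0,1]}*\big(Rh(R\,\cdot)\big),\qquad\phi(t)=e^{j(B+R)t}f(t)/p(t).$$

Then $\phi(t)=O(e^{-|t|^\sigma})$ and $P_B(p\phi)=0$. As $R\to\infty$, we have $\sum_k\|f-\mathbf 1_{[0,1]}\|_{L^2[k,k+1]}\to0$. For large $R$, the term $k=0$ therefore dominates in (3), and the shifts of $\phi$ form a Riesz basis. On this space even uniqueness fails.

## VII. Conclusions and Open Problems

We studied whether the mixer in front of an LPF must be matched to the SI space. For Riesz generators with exponential decay, it need not be. For any $\varepsilon>0$, one mixer driven by two incommensurate clocks gives stable recovery on all such spaces with $N\pi/T+\varepsilon$ below the cutoff. No finite bank of periodic mixers achieves this at any bandwidth, and no bank of bounded mixers achieves it at the total cutoff $N\pi/T$.

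Our stability constants come from a compactness argument. They depend on the generators and may be very small. Explicit estimates would be useful, and we do not know whether the order $1/\delta$ in Proposition 8 can be attained.

The single-channel mixer (14) is not binary, while the binary construction of Proposition 7 needs an unmixed channel. It remains open whether that channel can be dropped.

**Problem 1.** Let $\theta_1$, $\theta_2$ and $2\pi/T$ be linearly independent over the rationals. Is the single mixer $\operatorname{sq}(\theta_1t)\operatorname{sq}(\theta_2t)$ stable on every admissible $\mathcal S_T(\phi)$ at every cutoff $B>N\pi/T$?
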